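# Beyond Method Selection in ABC-CDE: Minimax Rates for Combining Posterior Estimates at the Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In likelihood-free inference one often holds $m$ estimates of a posterior density and must produce a single estimate at the observed data from $N$ further simulations. Suppose that the squared errors of the estimates are $\beta$-Hölder in the $d$-dimensional data. For $\beta\le1$, the guarantee of Izbicki, Lee and Pospisil (2018) gives an excess loss of order $n^{-\beta/(2\beta+d)}$, where $n\asymp N/\log m$ at a fixed confidence level. We find the optimal order for every $\beta>0$, assuming in addition only that the estimates are continuous in the data. We show that (i) a weighted surrogate loss attains $n^{-\beta/(\beta+d)}$ when $\beta\le2$, and for $\beta>2$ attains $n^{-\beta/(2\beta+d-2)}$ if $d\ge3$, $(n\log n)^{-1/2}$ if $d=2$, and $n^{-2/3}$ if $d=1$; (ii) no procedure does better, even with sequentially chosen simulations; and (iii) the earlier exponent is optimal if one must return one of the given estimates, or if continuity is dropped.

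## 1 Introduction

Many scientific models can be simulated although their likelihood cannot be evaluated. Approximate Bayesian Computation (ABC) and conditional density estimation (CDE) then supply many competing estimates $f_1,\dots,f_m$ of the posterior $f(\theta|x)$. Only the observed value $x_o$ is of interest, and no simulation lands exactly on it.

Izbicki, Lee and Pospisil (2018), henceforth ILP, compare such estimates through a surrogate loss computed from $B'$ simulations within distance $\epsilon$ of $x_o$. They assume that $|f_j|\le M$ and that the squared errors $(f_j-f)^2$ are $\beta$-Hölder in $x$, with constants that integrate over $\theta$ to $K_H$. By their Theorem 3 and Corollary 1, with probability at least $1-\delta$ the integrated squared error of the selected estimate exceeds the smallest one by at most
$$2K_H\epsilon^\beta+2(M^2+2M)\sqrt{2\log(2m/\delta)/B'}.\tag{1}$$
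With $N$ simulations in dimension $d$ one has $B'\asymp N\epsilon^d$, and the best tolerance gives the order $(\log(m/\delta)/N)^{\beta/(2\beta+d)}$. This leaves three questions:

(i) whether the same hypothesis permits a smaller excess loss,

(ii) what the optimal order is, including for smoothness $\beta>1$, and

(iii) which restrictions make the order in (1) unavoidable.

**Existing Methodology.** Without covariates, aggregation of densities is well understood. For a bounded true density and $B'$ observations, Bellec (2017) shows that selection costs $\sqrt{\log m/B'}$, whereas the $Q$-aggregation of Dai, Rigollet and Zhang (2012) costs $\log m/B'$. Bertin, Lacour and Rivoirard (2016) obtain oracle inequalities and minimax rates at a fixed covariate value. These concern kernel and projection estimators, have a leading constant larger than one, and give rates through the smoothness of $f$ itself.

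Selection from data that only approximate the target has been studied for localized losses (Zhang, Ding and Yang, 2021) and under temporal drift (Mazzetto and Upfal, 2023; Han, Huang and Wang, 2024). Posterior approximations are pooled by Yao, Régaldo-Saint Blancard and Domke (2024) and by Wang and Nott (2026).

To our knowledge, none of this work determines the optimal rate under the hypothesis of ILP. That hypothesis is unusual in two ways. It does not require a smooth or bounded posterior. Moreover, it constrains only the *square* of the error, and the square root of a very smooth function may be no better than Lipschitz.

In this paper we answer all three questions. The behaviour of the square root produces a change of regime at $\beta=2$. Beyond that point the optimal rate is the selection rate of a problem with two fewer dimensions when $d\ge3$, and it stops improving with $\beta$ when $d\le2$. Our procedure uses a weighted surrogate loss, a possibility that ILP raise in their conclusions.

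Several tools are borrowed. Two-point aggregates go back to Audibert (2008), and a midpoint version is analyzed by Kanade, Rebeschini and Vaškevičius (2022). Rewarding disagreement between candidates is the idea of $Q$-aggregation. Polynomial-reproducing weights are classical (Stone, 1980), and Lemma 1 is a variant of an inequality of Glaeser (1963). The lower bounds use the standard reduction to testing (Tsybakov, 2009).

Section 2 presents the procedure and its guarantees, and Section 3 gives the matching lower bounds. All proofs are in the Appendix.

## 2 Methods

### 2.1 Setting

The candidates $f_1,\dots,f_m$, $m\ge2$, are fixed; for instance, they may have been trained on separate simulations. We observe $(\theta_i,X_i)$, $i=1,\dots,N$. Given the $X_i$, the $\theta_i$ are independent with densities $f(\cdot|X_i)$. Both sampling from the prior and rejection ABC produce such data.

Write $\|\cdot\|$ for the $L^2(d\theta)$ norm, and suppose that $f(\cdot|x)$ and all $f_j(\cdot|x)$ are square integrable. Let $L_x(f_j)=\|f_j(\cdot|x)-f(\cdot|x)\|^2$. The *excess loss* of an estimate $\widehat f$ is
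$$\mathcal E(\widehat f)=\|\widehat f-f(\cdot|x_o)\|^2-\min_jL_{x_o}(f_j).$$
Fix $\delta\in(0,1)$ and put
$$\ell=\log(3m^2/\delta),\qquad n=N/\ell,\qquad s=\min(\beta,2).$$

We place $x_o$ at the origin of $\mathbb R^d$ and let $\mathbb B$ be the closed unit ball. Let $p=\lceil\beta\rceil-1$. For a function $g$ on $\mathbb B$, let $[g]_\beta$ be the smallest $K$ such that the partial derivatives of orders $1,\dots,p$ are bounded by $K$ and those of order $p$ are $(\beta-p)$-Hölder with constant $K$.

**Assumption 1 (Smooth squared errors).** All candidates satisfy $|f_j|\le M$. The functions $g_{j,\theta}(x)=(f_j(\theta|x)-f(\theta|x))^2$ satisfy $[g_{j,\theta}]_\beta\le K_\theta$, where $\int K_\theta\,d\theta\le K_H$.

For $\beta\le1$ this is the hypothesis of ILP. For $\beta>1$ their two-point inequality would force $g_{j,\theta}$ to be constant, so we use the usual extension.

**Assumption 2 (Continuous candidates).** Each $f_j(\theta|x)$ is continuous in $x\in\mathbb B$.

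This condition involves only the candidates, so the user can check it. Theorem 4 shows that it cannot be omitted.

**Assumption 3 (Design).** The $X_i$ are i.i.d. with a density that is at least $p_0>0$ on $\mathbb B$.

The constants $c,C,n_0$ are positive, depend only on $\beta,d,M,K_H,p_0$, and may change from line to line.

### 2.2 Combining Two Estimators of the Posterior

**Definition of a Weighted Surrogate Loss.** Let $w_1,\dots,w_N$ be real weights, not all zero, and let $t>0$. Both may depend on the $X_i$ but not on the $\theta_i$. With $h_{jk}=f_j-f_k$, define
$$\widehat L_j=\sum_iw_i\Big\{\int f_j^2(\theta|X_i)\,d\theta-2f_j(\theta_i|X_i)\Big\},\qquad \widehat V_{jk}=4t\sum_iw_i^2h_{jk}^2(\theta_i|X_i).$$
Equal weights on an ABC sample give the estimated surrogate loss of ILP. We require
$$t\le t_w:=\min\Big\{\frac1{8M\max_i|w_i|},\ \frac1{288M\sum_iw_i^2}\Big\}.$$

> **Algorithm 1.** Combining posterior estimates at $x_o$
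>
> **Input:** candidates, simulations, weights $w$, and $t\le t_w$.
>
> 1. Find a pair $(j,k)$, with $j=k$ allowed, that minimizes $\widehat L_j+\widehat L_k-\widehat V_{jk}$.
> 2. Set $v(\theta)=4t\sum_iw_i^2h_{jk}^2(\theta|X_i)$.
>
> **Output:** $\widehat f(\theta)=\frac12f_j(\theta|x_o)+\frac12f_k(\theta|x_o)+v(\theta)$.

The term $v$ allows us, like ILP, to work without a bound on the true posterior. If the posterior is large where the two candidates disagree, their comparison is noisy, but then adding $v$ lowers the loss by enough to compensate.

**Remark 1.** If the candidates are densities, then $\widehat f\ge0$ and $\int\widehat f\ge1$. One may replace $\widehat f$ by $(\widehat f-\xi)_+$, with $\xi\ge0$ chosen to give integral one (Glad, Hjort and Ushakov, 2003). This is the $L^2$ projection onto the nonnegative functions with integral at most one, so the loss does not increase.

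**Properties of the Procedure.** Two quantities govern the excess loss. With $\Delta_{jk}(x)=L_x(f_j)-L_x(f_k)$, the first is the bias
$$b(w)=\max_{j,k}\Big|\sum_iw_i\Delta_{jk}(X_i)-\Delta_{jk}(x_o)\Big|.$$
The second measures the additional noise in a simulation at $x$:
$$\sigma^2(x)=\max_{j,k}\|h_{jk}(\cdot|x)-h_{jk}(\cdot|x_o)\|^2+\int\Big(\sqrt{g_{1,\theta}(x)}-\sqrt{g_{1,\theta}(x_o)}\Big)^2d\theta .$$
Our first result needs no smoothness and holds on any data space.

**Theorem 1.** *Suppose that $|f_j|\le M$ for all $j$. Conditionally on the $X_i$, with probability at least $1-2\delta/3$, Algorithm 1 satisfies*
$$\mathcal E(\widehat f)\le b(w)+\frac{2\ell}t+72\,tM\sum_iw_i^2\sigma^2(X_i).$$

Assumptions 1 and 2 imply $\sigma^2(x)\le C|x|^s$ (Lemma 2). In the setting of ILP, this removes the square root from (1).

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\beta\le1$, and let the sample consist of $B'$ ABC draws at tolerance $\epsilon\le1$. Take $w_i=1/B'$ and $t=B'/(288M)$. With probability at least $1-\delta$,*
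$$\mathcal E(\widehat f)\le67K_H\epsilon^\beta+576\,M\ell/B'.$$

The proof of the corollary applies to any convex subset of a normed space.

### 2.3 Choosing the Weights

The following example explains the rates that arise for $\beta>2$.

**Example 1.** The errors $|x|$ and $\sqrt{r+|x|^2}$ both have polynomial squares, and the two squares differ by $r$. The errors themselves differ by an amount of order $r/\sqrt{r+|x|^2}$. A simulation at $x$ therefore carries information of order $r^2/(r+|x|^2)$ about which error is present. Under Assumption 1, a change of size $r$ in the squared error can be confined to a ball of radius $r^{1/\beta}$. This suggests that the information per simulation is
$$I(r)=r^2\int_{|x|<r^{1/\beta}}\frac{dx}{r+|x|^2}.\tag{2}$$

The solution of $I(r)=1/n$ has the order
$$r_n=\begin{cases}n^{-\beta/(\beta+d)},&\beta\le2,\\ n^{-\beta/(2\beta+d-2)},&\beta>2,\ d\ge3,\\ (n\log n)^{-1/2},&\beta>2,\ d=2,\\ n^{-2/3},&\beta>2,\ d=1.\end{cases}\tag{3}$$
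For $\beta>2$, the integral in (2) is dominated by its outer region when $d\ge3$ and by the region $|x|\lesssim\sqrt r$ when $d=1$. When $d=2$, all intermediate scales contribute equally. The weights below follow this pattern.

**Weights on One Shell.** Let $q$ be the dimension of the space of polynomials of degree at most $p$. No nonzero polynomial vanishes on the shell $S=\{1/2<|x|<1\}$, so $S$ contains $q$ points at which interpolation is uniquely solvable. By continuity, there are disjoint balls $A_1,\dots,A_q\subset S$ and a constant $\Lambda$ with the following property. Any points $y_a\in A_a$ admit coefficients $|\lambda_a|\le\Lambda$ such that $\sum_a\lambda_aP(y_a)=P(0)$ for every polynomial $P$ of degree at most $p$. The dilated balls $\epsilon A_a$ have the same property.

Let $B_\epsilon$ be the smallest number of $X_i$ in any of the balls $\epsilon A_a$. Form $B_\epsilon$ disjoint $q$-tuples of simulations, each with one point from every ball, and let $w^\epsilon$ be the average of their coefficient vectors. Then $w^\epsilon$ is supported in $\epsilon S$, and
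$$\sum_iw_i^\epsilon P(X_i)=P(0),\qquad\sum_i|w_i^\epsilon|\le q\Lambda,\qquad\max_i|w_i^\epsilon|\le\Lambda/B_\epsilon.\tag{4}$$

**Choice of Shells.** With $r=r_n$, we take:

- $w=w^\epsilon$ with $\epsilon=r^{1/\beta}$, if $\beta\le2$ or $d\ge3$;
- $w=w^\epsilon$ with $\epsilon=r^{1/2}$, if $\beta>2$ and $d=1$;
- $w$ equal to the average of the $w^\epsilon$ over all powers of two $\epsilon\in[r^{1/2},r^{1/\beta}]$, if $\beta>2$ and $d=2$.

Finally, we set $t=\min(t_w,\ell/r)$. If some required $B_\epsilon$ is zero, the output is arbitrary. The next theorem is our main upper bound.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $n\ge n_0$. With these choices, Algorithm 1 satisfies $\mathcal E(\widehat f)\le Cr_n$ with probability at least $1-\delta$.*

For every $\beta$ and $d$, the rate $r_n$ is of smaller order than $n^{-\beta/(2\beta+d)}$.

## 3 Limits of Method Selection and Beyond

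The lower bounds hold for a broad class of competitors. A *procedure* knows the prior, the marginal law of $X$, the candidates, and all constants. It calls the simulator $N$ times, at parameter values that it may choose randomly and in the light of earlier results. It then returns any square-integrable function. A *selector* is a procedure that returns one of the $f_j(\cdot|x_o)$.

In this section $\beta,d,M,K_H$ are arbitrary and fixed, with $K_H>0$, and $X$ is uniform on $\mathbb B$. We first show that all four rates in (3) are optimal, including their dependence on $m$ and $\delta$.

**Theorem 3.** *Let $\delta\le1/8$ and $n\ge n_0$. For every procedure there is a problem satisfying Assumptions 1 and 2 in which $\min_jL_{x_o}(f_j)=0$ and*
$$\mathbb P\big(\mathcal E(\widehat f)\ge cr_n\big)>\delta.$$

One candidate is exact at $x_o$ in this problem. Hence the remainder cannot be improved even in an oracle inequality with a leading constant larger than one.

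The last theorem identifies when the order in (1) is the right one. Part (a) is the argument of ILP applied with the weights (4).

**Theorem 4.** *Let $\bar r_n=n^{-\beta/(2\beta+d)}$, $\delta\le1/8$ and $n\ge n_0$.*

*(a) Under Assumptions 1 and 3, the selector that minimizes $\widehat L_j$ with the weights $w^\epsilon$, $\epsilon=\bar r_n^{1/\beta}$, has excess loss at most $C\bar r_n$ with probability at least $1-\delta$.*

*(b) For every selector there is a problem satisfying Assumptions 1 and 2 in which the excess loss is at least $c\bar r_n$ with probability greater than $\delta$.*

*(c) Let $m=2$. For every procedure there is a problem satisfying Assumption 1 in which the excess loss is at least $c\bar r_n$ with probability greater than $\delta$.*

## 4 Conclusions

Theorems 2–4 determine how many simulations are necessary and sufficient to come within $r$ of the best of $m$ continuous posterior estimates. The table gives this number up to constants, in units of $\log(m/\delta)$.

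| Regime | Selecting one estimate | Optimal procedure |
|---|---|---|
| $\beta\le2$ | $r^{-2-d/\beta}$ | $r^{-1-d/\beta}$ |
| $\beta>2,\ d\ge3$ | $r^{-2-d/\beta}$ | $r^{-2-(d-2)/\beta}$ |
| $\beta>2,\ d=2$ | $r^{-2-2/\beta}$ | $r^{-2}/\log(1/r)$ |
| $\beta>2,\ d=1$ | $r^{-2-1/\beta}$ | $r^{-3/2}$ |

First, the saving over selection is polynomial in every regime, and it equals a factor $1/r$ throughout the range considered by ILP. Second, sampling from the prior already attains the optimal order. Third, the saving depends on continuity of the candidates, so it is not guaranteed for nearest-neighbor or tree-based estimates.

Like the optimized form of (1), our rates use a tolerance that depends on $\beta$. We have not studied adaptation to $\beta$, and we have not optimized the constants.

## Appendix A: Proofs

### A.1 Results on the weighted surrogate loss

**Proof of Theorem 1.** All expectations are conditional on the $X_i$.

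*Step 1: concentration.* Fix an ordered pair $(j,k)$ and let $H_i=h_{jk}(\theta_i|X_i)$. Expanding the squares gives
$$\sum_iw_i\Delta_{jk}(X_i)=\widehat L_j-\widehat L_k+2\sum_iw_i(H_i-\mathbb EH_i).\tag{5}$$
The variables $Z_i=2tw_iH_i$ are independent, and $|Z_i|\le4tM|w_i|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb Ee^{Z_i-\mathbb EZ_i-Z_i^2}\le(1+\mathbb EZ_i)e^{-\mathbb EZ_i}\le1.$$
Since $e^y\le1+2y$ on $[0,1]$, we also have $\mathbb Ee^{Z_i^2-2\mathbb EZ_i^2}\le1$. By Markov's inequality, each of the bounds
$$\sum_i(Z_i-\mathbb EZ_i)\le\sum_iZ_i^2+\ell,\qquad\sum_iZ_i^2\le2\sum_i\mathbb EZ_i^2+\ell$$
fails with probability at most $e^{-\ell}$.

Note that $\sum_iZ_i^2=t\widehat V_{jk}$, and write $V_{jk}=\mathbb E\widehat V_{jk}$. With probability at least $1-2m^2e^{-\ell}=1-2\delta/3$, all ordered pairs satisfy
$$\Delta_{jk}(x_o)\le\widehat L_j-\widehat L_k+\widehat V_{jk}+b(w)+\ell/t,\qquad\widehat V_{jk}\le2V_{jk}+\ell/t.\tag{6}$$
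We work on this event.

*Step 2: the chosen pair.* Let $(j,k)$ now be the pair chosen by the algorithm, and let $*$ index a best candidate at $x_o$. Comparing $(j,k)$ with $(j,*)$ and with $(k,*)$ gives
$$\widehat L_k-\widehat L_*+\widehat V_{j*}\le\widehat V_{jk},\qquad\widehat L_j-\widehat L_*+\widehat V_{k*}\le\widehat V_{jk}.$$
Add these inequalities, and apply the first part of (6) to $(j,*)$ and $(k,*)$ and the second part to $(j,k)$. With $\bar L=\frac12\{L_{x_o}(f_j)+L_{x_o}(f_k)\}$, the result is
$$\bar L-L_{x_o}(f_*)\le2V_{jk}+b(w)+2\ell/t.\tag{7}$$

*Step 3: the variance.* Write $h_i=h_{jk}(\cdot|X_i)$, $h_o=h_{jk}(\cdot|x_o)$ and $f_o=f(\cdot|x_o)$, and let
$$u_i(\theta)=\Big|\sqrt{g_{1,\theta}(X_i)}-\sqrt{g_{1,\theta}(x_o)}\Big|.$$
Because $f\ge0$ and $|f_1|\le M$, the number $\sqrt{g_{1,\theta}(x)}$ is within $M$ of $f(\theta|x)$. Hence $f(\cdot|X_i)\le f_o+2M+u_i$. Also, $h_i^2u_i\le2M|h_i|u_i\le M(h_i^2+u_i^2)$. Therefore
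$$2V_{jk}=8t\sum_iw_i^2\int h_i^2f(\theta|X_i)\,d\theta\le2\int vf_o+6M\int v+8tM\sum_iw_i^2\|u_i\|^2.\tag{8}$$

*Step 4: the loss of the output.* Let $\bar f$ be the midpoint of the two candidates at $x_o$. Then $|\bar f|\le M$ and $\|\bar f-f_o\|^2=\bar L-\|h_o\|^2/4$. Moreover, $0\le v\le16tM^2\sum_iw_i^2\le M$. It follows that
$$\|\bar f+v-f_o\|^2\le\bar L-\tfrac14\|h_o\|^2+3M\int v-2\int vf_o.\tag{9}$$
When (7), (8) and (9) are combined, the terms $\int vf_o$ cancel, and
$$\mathcal E(\widehat f)\le b(w)+\frac{2\ell}t-\tfrac14\|h_o\|^2+9M\int v+8tM\sum_iw_i^2\|u_i\|^2.$$
Finally,
$$9M\int v=36tM\sum_iw_i^2\|h_i\|^2\le72tM\sum_iw_i^2\big(\|h_o\|^2+\|h_i-h_o\|^2\big).$$
Since $72tM\sum_iw_i^2\le1/4$, the terms in $\|h_o\|^2$ have a nonpositive sum. The theorem follows. ∎

### A.2 Results on rates of convergence

**Lemma 1.** *Let $g\ge0$ on $\mathbb B$ and $[g]_\beta\le K$. Then*
$$\big|\sqrt{g(x)}-\sqrt{g(0)}\big|\le C_1\sqrt K\,|x|^{s/2}\qquad(x\in\mathbb B),$$
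*where $C_1$ depends only on $\beta$ and $d$, and $C_1=1$ for $\beta\le1$.*

**Proof.** For $\beta\le1$, use $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$.

Let $\beta>1$, and put $\eta=\sqrt K|x|^{s/2}$. We may assume $\eta>0$. In this proof $C$ depends only on $\beta$ and $d$. Taylor's theorem gives
$$|g(y)-g(0)-\nabla g(0)\cdot y|\le CK|y|^s\qquad(y\in\mathbb B).$$
Let $D=|\nabla g(0)\cdot x|$, so that $|g(x)-g(0)|\le D+C\eta^2$. If $\lambda\ge1$ and $\lambda|x|\le1$, nonnegativity of $g$ at $\pm\lambda x$, together with $s\le2$, yields
$$\lambda D\le g(0)+C\lambda^2\eta^2.\tag{10}$$

If $g(0)\le\eta^2$, take $\lambda=1$ in (10). Then $|g(x)-g(0)|\le C\eta^2$, which suffices.

Otherwise let $\lambda=\sqrt{g(0)}/\eta>1$. If $\lambda|x|\le1$, then (10) gives $D\le C\eta\sqrt{g(0)}$. If $\lambda|x|>1$, then $\sqrt{g(0)}>\eta/|x|\ge\sqrt K$, and the bound on the gradient gives
$$D\le\sqrt d\,K|x|\le\sqrt d\,\eta\sqrt{g(0)}.$$
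In both cases $|g(x)-g(0)|\le C\eta\sqrt{g(0)}$. Divide by $\sqrt{g(x)}+\sqrt{g(0)}$ to conclude. ∎

**Lemma 2.** *Under Assumptions 1 and 2, $\sigma^2(x)\le257\,C_1^2K_H|x|^s$ on $\mathbb B$.*

**Proof.** Fix $\theta,j,k$, and let $\eta=C_1\sqrt{K_\theta}|x|^{s/2}$. At each point $y$ of the segment from $0$ to $x$, the value $h_{jk}(\theta|y)$ is one of the four numbers $\pm\sqrt{g_{j,\theta}(y)}\pm\sqrt{g_{k,\theta}(y)}$. By Lemma 1, it lies within $2\eta$ of one of the corresponding numbers at $y=0$.

The values of $h_{jk}(\theta|\cdot)$ on the segment are thus covered by four intervals of length $4\eta$. By continuity these values form an interval, so
$$|h_{jk}(\theta|x)-h_{jk}(\theta|0)|\le16\eta.$$
By Lemma 1, the integrand in the second term of $\sigma^2(x)$ is at most $\eta^2$. Integrating over $\theta$ proves the claim. ∎

**Proof of Corollary 1.** Here $t=t_w$ and $b(w)\le2K_H\epsilon^\beta$. By Lemma 2, the last term in Theorem 1 is at most $\frac14\cdot257K_H\epsilon^\beta$. ∎

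**Proof of Theorem 2.** Write $r=r_n$.

*Step 1: the shells are well populated.* Each ball $\epsilon A_a$ has probability at least $c\epsilon^d$. The binomial Chernoff bound gives
$$\mathbb P(B_\epsilon<cN\epsilon^d)\le q\exp(-c\ell n\epsilon^d).$$
At most $C\log n$ radii are used, and each satisfies $n\epsilon^d\ge n^c$. Hence, for $n\ge n_0$, with probability at least $1-e^{-\ell}\ge1-\delta/3$ all these radii satisfy
$$\ell\max_i|w_i^\epsilon|\le C/(n\epsilon^d).\tag{11}$$

*Step 2: the size of the weights.* On this event we claim that
$$\ell|w_i|\,(r+|X_i|^s)\le Cr^2\quad\text{for all }i.\tag{12}$$
Every radius used satisfies $r\le\epsilon^s$. For a single shell, the left side of (12) is therefore at most $C\epsilon^{s-d}/n$. The quantity $\epsilon^{s-d}/n$ equals $r^2$ in each of the three single-shell cases:

- if $\beta\le2$, then $r=\epsilon^\beta$ and $1/n=\epsilon^{\beta+d}$;
- if $\beta>2$ and $d\ge3$, then $r=\epsilon^\beta$ and $1/n=\epsilon^{2\beta+d-2}$;
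- if $\beta>2$ and $d=1$, then $r=\epsilon^2$ and $1/n=\epsilon^3$.

If $\beta>2$ and $d=2$, we average over $G\ge c\log n$ disjoint shells. For a point in the shell of radius $\epsilon$, the left side of (12) is at most
$$\frac C{Gn\epsilon^2}\cdot2\epsilon^2\le\frac C{n\log n}=Cr^2.$$

*Step 3: conclusion.* In every case the weights reproduce polynomials of degree at most $p$, satisfy $\sum_i|w_i|\le C$, and vanish when $|X_i|>r^{1/\beta}$. Subtracting the Taylor polynomial of $g_{j,\theta}$ at $0$ and integrating over $\theta$ gives
$$b(w)\le CK_H\sum_i|w_i||X_i|^\beta\le Cr.\tag{13}$$
By (12), both $\max_i|w_i|$ and $\sum_iw_i^2$ are at most $Cr/\ell$. Thus $c\ell/r\le t\le\ell/r$, and $2\ell/t\le Cr$. By Lemma 2 and (12),
$$t\sum_iw_i^2\sigma^2(X_i)\le\frac Cr\sum_i|w_i|\cdot\ell|w_i||X_i|^s\le Cr.$$
Theorem 1 completes the proof. ∎

**Proof of Theorem 4(a).** Step 1 above applies to $\epsilon=\bar r_n^{1/\beta}$. As in (13), $b(w)\le C\epsilon^\beta$. By (4) and (11), $\ell\sum_iw_i^2\le C/(n\epsilon^d)$.

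By Hoeffding's inequality, the last term of (5) is at most $M(32\ell\sum_iw_i^2)^{1/2}$ for all ordered pairs, with probability at least $1-m^2e^{-\ell}=1-\delta/3$. Apply (5) to the selected candidate and a best one. The excess loss is at most $C\epsilon^\beta+C(n\epsilon^d)^{-1/2}\le C\bar r_n$. ∎

### A.3 Results on lower bounds

Rescaling $\theta$ multiplies $M$, $K_H$ and all losses by a common factor, so we may take $M=2$. Let the prior be uniform on $[0,1]$, and let $P_X$ be uniform on $\mathbb B$. Unless stated otherwise, $\psi_1,\dots,\psi_m$ are Rademacher functions on $[0,1]$. They take the values $\pm1$, have mean zero, and are orthonormal.

Let $a$ and $\gamma$ be functions on $\mathbb B$ with $|a|,|\gamma|\le1/2$ and $\int a\,dP_X=0$. In problem $J\in\{1,\dots,m\}$, the simulator draws $X$ from $(1+a(x)\psi_J(\theta))P_X(dx)$. The marginal law of $X$ is then $P_X$. The posterior and the candidates are
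$$f(\theta|x)=1+a(x)\psi_J(\theta),\qquad f_j(\theta|x)=1+\gamma(x)\psi_j(\theta).$$
The prior, the marginal law and the candidates do not depend on $J$. Every $g_{j,\theta}$ equals $(\gamma+a)^2$ or $(\gamma-a)^2$. Hence Assumption 1 holds as soon as
$$[(\gamma\pm a)^2]_\beta\le K_H.\tag{14}$$
Let $\mathbb P_J$ be the law of the entire run of a given procedure in problem $J$.

**Lemma 3.** *Suppose that $\delta\le1/8$ and $\int a^2dP_X\le1/(80n)$. For any disjoint events $E_1,\dots,E_m$, there is a $J$ with $\mathbb P_J(E_J)<1-\delta$. This holds for any $\pm1$-valued, mean-zero functions $\psi_j$.*

**Proof.** At any $\theta$, the Kullback–Leibler divergence between simulators $J$ and $1$ is at most their chi-squared divergence, which is at most $8\int a^2dP_X$. By the chain rule, however the parameters are chosen,
$$\mathrm{KL}(\mathbb P_J\|\mathbb P_1)\le8N\int a^2dP_X\le\ell/10.$$

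Suppose that $\mathbb P_J(E_J)\ge1-\delta$ for all $J$. Then some $J\ge2$ has $\mathbb P_1(E_J)\le\delta/(m-1)\le2\delta/m$. Put $\ell'=\log(m/\delta)$, so that $\ell'\ge4\log2$ and $\ell'\ge\ell/4$. Data processing applied to the indicator of $E_J$ gives
$$\mathrm{KL}(\mathbb P_J\|\mathbb P_1)\ge\tfrac78(\ell'-\log2)-\log2\ge\tfrac{13}{32}\ell'>\ell/10,$$
a contradiction. ∎

The three constructions share the following ingredients. Fix a smooth function $\varphi$ supported in the open unit ball, with $0\le\varphi\le1$ and $\varphi(0)=1$. Fix a smooth function $\chi$ supported in $S$, with $\int\chi\,dP_X=1$.

Given a rate $r$, let $\epsilon=r^{1/\beta}$ and $\varphi_\epsilon(x)=\varphi(x/\epsilon)$. For $n\ge n_0$ we have $\epsilon\le1/2$. By scaling,
$$[r\varphi_\epsilon]_\beta+[r\varphi_\epsilon^2]_\beta\le C.$$

Let $\kappa>0$ be a small constant to be chosen; below, $C$ does not depend on $\kappa$. Each construction specifies a function $a_0$ with $0\le a_0\le\kappa$ that vanishes for $|x|>\epsilon$. We then set
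$$a=a_0-\bar a\chi,\qquad\bar a=\int a_0\,dP_X.$$
This ensures that $\int a\,dP_X=0$ and $|a|\le C\kappa$. Since $\bar a^2\le\int a_0^2dP_X$, it also gives $\int a^2dP_X\le C\int a_0^2dP_X$.

**Proof of Theorem 3.** Let $r=r_n$, and define
$$A(x)=\sqrt{|x|^2+r\varphi_\epsilon^2(x)},\qquad\gamma=\kappa(A+|x|),\qquad a_0=\kappa(A-|x|).$$
The function $\gamma$ is continuous and at most $3\kappa$, so Assumption 2 holds.

*Smoothness.* We have
$$(\gamma+a_0)^2=4\kappa^2\big(|x|^2+r\varphi_\epsilon^2\big),\qquad(\gamma-a_0)^2=4\kappa^2|x|^2.$$
On the support of $\chi$, $a_0=0$ and $\gamma=2\kappa|x|$. Therefore
$$(\gamma\pm a)^2=(\gamma\pm a_0)^2\mp4\kappa\bar a|x|\chi+\bar a^2\chi^2.$$
The function $|x|\chi$ is smooth and $0\le\bar a\le\kappa$. Thus $[(\gamma\pm a)^2]_\beta\le C\kappa^2$, and (14) holds for small $\kappa$.

*Information.* Where $\varphi_\epsilon>0$, we have $a_0=\kappa r\varphi_\epsilon^2/(A+|x|)$, so
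$$a_0^2\le\frac{\kappa^2r^2\varphi_\epsilon^4}{|x|^2+r\varphi_\epsilon^2}\le\frac{\kappa^2r^2}{|x|^2+r}.$$
Elsewhere $a_0=0$. Hence $\int a^2dP_X\le C\kappa^2I(r)$, with $I$ as in (2).

Bounding the integrand in (2) by $1/r$ gives $I(r)\le Cr^{1+d/\beta}$, which we use for $\beta\le2$. For $\beta>2$, integration in polar coordinates gives
$$I(r)\le\begin{cases}Cr^{2+(d-2)/\beta},&d\ge3,\\ Cr^2\log(1/r),&d=2,\\ Cr^{3/2},&d=1.\end{cases}$$
In each case $I(r_n)\le C/n$. Lemma 3 therefore applies for small $\kappa$.

*Separation.* Since $a(0)=\gamma(0)=\kappa\sqrt r$, candidate $J$ is exact at $x_o$ in problem $J$. Distinct candidates are at squared distance $2\kappa^2r$ at $x_o$. Consequently the events
$$E_J=\big\{\|\widehat f-f_J(\cdot|x_o)\|^2<\kappa^2r/2\big\}$$
are disjoint. By Lemma 3, in some problem $\mathcal E(\widehat f)\ge\kappa^2r/2$ with probability greater than $\delta$. ∎

**Proof of Theorem 4(b).** Let $r=\bar r_n$, $\gamma\equiv\kappa$ and $a_0=\kappa r\varphi_\epsilon$. Then
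$$[(\gamma\pm a)^2]_\beta\le C\kappa^2,\qquad\int a^2dP_X\le C\kappa^2r^{2+d/\beta}=C\kappa^2/n.$$
So (14) holds and Lemma 3 applies for small $\kappa$. In problem $J$, every candidate other than $f_J$ has excess loss $2a(0)\gamma(0)=2\kappa^2r$. Apply Lemma 3 with $E_J$ the event that the selector returns candidate $J$. ∎

**Proof of Theorem 4(c).** Let $r=\bar r_n$, take $\psi_2=-\psi_1$, and put $\epsilon_0=r^{2/d}\epsilon$. We exchange the two functions of part (b) on a small ball:
$$(a_0,\gamma)=\begin{cases}(\kappa,\ \kappa r\varphi_\epsilon),&|x|\le\epsilon_0,\\ (\kappa r\varphi_\epsilon,\ \kappa),&|x|>\epsilon_0.\end{cases}$$
The exchange does not affect the squared errors. Indeed, on all of $\mathbb B$,
$$(\gamma\pm a)^2=\big(\kappa\pm(\kappa r\varphi_\epsilon-\bar a\chi)\big)^2,$$
so (14) holds for small $\kappa$. Moreover,
$$\int a^2dP_X\le C\kappa^2(r^2\epsilon^d+\epsilon_0^d)\le C\kappa^2/n,$$
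so Lemma 3 applies for small $\kappa$.

In problem $J$, the posterior at $x_o$ is $1+\kappa\psi_J$, and the better candidate has loss $\kappa^2(1-r)^2$. The two events $E_J=\{\int\widehat f\psi_J\,d\theta>0\}$ are disjoint. Outside $E_J$, the Cauchy–Schwarz inequality gives $\|\widehat f-1-\kappa\psi_J\|^2\ge\kappa^2$. Hence $\mathcal E(\widehat f)\ge\kappa^2(2r-r^2)\ge\kappa^2r$ there, and Lemma 3 completes the proof. ∎
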